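# Exact stability conditions and worst-case performances in cyclic networks with positive latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network calculus gives the exact worst-case performances of feed-forward networks. For general cyclic networks it has so far given upper bounds and sufficient conditions of stability. This paper closes that gap for arbitrary multiplexing, concave arrival curves and convex strict service curves with positive latency. For every topology, we give a necessary and sufficient condition of stability. In every stable network, finite programs enclose the worst-case backlog and delay with a relative error that decreases exponentially in their number of dates. For token-bucket and rate-latency curves with positive rational parameters, the critical load of any network is computable to any precision. Rational linear programs cannot be exact in general: we exhibit a ring with integer parameters whose worst-case backlog is irrational.

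## 1 Introduction

The designer of a real-time network needs to know whether its queues stay bounded and, if they do, how large backlogs and delays can become. Network calculus addresses both questions from arrival and service curves [10, 15]. We consider arbitrary multiplexing, where nothing is known of the order in which a server treats different flows.

Feed-forward networks are well understood. Bouillard, Jouhet and Thierry [7] compute their exact worst case with a family of linear programs, and show that the problem is NP-hard. Bouillard and Nowak [8] give a fast algorithm for tandems. Bouillard and Stea [9] treat FIFO networks with mixed-integer programs.

With cycles, a network can be unstable although no server is overloaded [2]. The work closest to ours is that of Bouillard [5]. She computes the exact worst-case backlog of any set of flows at the root of a tree (Theorem 4 there). By cutting a general network into a tree, she obtains upper bounds and a sufficient condition of stability (Theorem 5). She deduces that locally stable rings are stable (Theorem 6), which extends [15, 17]. Other bounds are known for rings [1] and for cyclic FIFO networks [6, 18]. To our knowledge, none of these methods is known to approach the exact worst case or the exact stability region for general topologies, and [5, 6] leave the stability problem open.

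In the related model of multiclass fluid networks, where servers cannot exceed their nominal rate, exact stability conditions are known for two stations [4, 12]. For a prescribed priority policy, a version of the stability problem is undecidable [14].

**Contributions.** We assume concave arrival curves and convex strict service curves with latency at least $T>0$. Let $h$ be the length of the longest path, and $\ell(H)$ the longest backlogged period that can occur by date $H$.

- We extend exact analysis to every topology. The worst case up to date $H$ is the value of a finite program (Theorem 1). In a stable network, it converges exponentially fast to the overall worst case, with a certified error (Theorem 2).
- We give a necessary and sufficient condition: the network is stable if and only if $4h\,\ell(H)^2\le TH$ for some $H\ge16hT$ (Corollary 1). The exponent in this test is optimal.
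- For token-bucket and rate-latency curves with positive rational parameters, we decide stability at every rational load other than the critical one, and compute the critical load to any precision (Theorem 3).
- For backlogs in a stable ring, one convex program suffices for each precision (Theorem 4). We deduce a closed form for uniform rings with full-length flows, where the arc-grouping bound of [5] can be off by an unbounded factor.

These results concern exactness and not speed. The general programs have binary variables, and we prove no bound on the running time for the critical load. On trees, the algorithm of [5] is much faster and also allows zero latencies.

Section 2 sets up the model and Section 3 treats a finite horizon. Section 4 contains the main results. Section 5 deals with the ring, and Section 6 gives examples.

## 2 Network calculus framework and model

We write $\mathbb N_n=\{1,\dots,n\}$ and $(x)_+=\max(x,0)$.

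### 2.1 Flow and server model

A network $\mathcal N$ has $n$ servers and $m$ flows. Flow $i$ follows a path $\langle\pi_i(1),\dots,\pi_i(h_i)\rangle$ of distinct servers, and $h=\max_ih_i$. The set $\mathrm{Fl}(j)$ of flows crossing server $j$ is not empty. The *induced graph* has an arc from each server of a path to the next one. A *hop* is a pair $c=(i,k)$ with $1\le k\le h_i$. We denote by $C$ the set of hops, and by $C_j$ the set of those with $\pi_i(k)=j$.

A *trajectory* is a family $(F_{i,k})_{0\le k\le h_i}$ of non-decreasing, left-continuous functions that vanish for $t\le0$. Here $F_{i,0}$ counts the data emitted by flow $i$, and $F_{i,k}$ the data that have left its $k$-th server. We require $q_{i,k}=F_{i,k-1}-F_{i,k}\ge0$.

Server $j$ is *empty* at $t$ if $q_c(t)=0$ for all $c\in C_j$. A *backlogged period* is an interval on which it is never empty. By left-continuity, there is a last date $\mathrm{start}_j(t)\le t$ at which it is empty. A trajectory is *admissible* if

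$$F_{i,0}(t)-F_{i,0}(s)\le\alpha_i(t-s)\quad\text{for all }s\le t,\tag{1}$$

$$\sum_{c\in C_j}\big(F_c(t)-F_c(s)\big)\ge\beta_j(t-s)\quad\text{for every backlogged period }(s,t]\text{ of }j.\tag{2}$$

As in [5], a server may work arbitrarily fast. A trajectory that is admissible up to some date can therefore be completed by stopping the sources and emptying the network just after that date.

The following assumptions hold throughout.

- **(A₁)** Each $\alpha_i:\mathbb R_+\to\mathbb R_+$ is concave, non-decreasing and not identically zero. We set $\alpha_i(0)=\alpha_i(0^+)$, which does not affect (1).
- **(A₂)** Each $\beta_j:\mathbb R_+\to\mathbb R_+$ is convex, non-decreasing and zero on $[0,T]$, for a common $T>0$.

In the *linear model*, $\alpha_i(t)=b_i+r_it$, $\beta_j(t)=R_j(t-T_j)_+$ and $T=\min_jT_j$.

### 2.2 Performance guarantees

A *performance* observed at date $t$ is one of the following:

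- the backlog $\sum_{c\in I}q_c(t)$ of a given set $I$ of hops;
- the delay of a given flow $i$, that is, any $t-s\ge0$ such that $F_{i,h_i}(t)<F_{i,0}(s)$;
- the length of any backlogged period $(s,t]$ of any server.

For a performance $P$, let $P(H)$ be its supremum over admissible trajectories and dates $t\le H$. Its *worst case* is $P^*=\sup_HP(H)$. For the third performance we write $\ell(H)$ and $\ell^*$.

**Definition 1** ([5]). The network is *stable* if $\ell^*<\infty$. In the linear model, it is *locally stable* if $U=\max_j\sum_{i\in\mathrm{Fl}(j)}r_i/R_j<1$.

Stability implies local stability [5, Lemma 1].

We will often use the following bound. Suppose that, up to date $t$, the first $k$ servers of flow $i$ have no backlogged period longer than $L$. Then

$$F_{i,k}(u)\ge F_{i,0}(t-hL)\quad\text{for all }u\ge\mathrm{start}_{\pi_i(k)}(t).\tag{3}$$

Indeed, with $s=\mathrm{start}_{\pi_i(k)}(t)$, we have $F_{i,k}(u)\ge F_{i,k}(s)=F_{i,k-1}(s)\ge F_{i,k-1}(t-L)$, and we conclude by induction on $k$.

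## 3 Worst-case performances over a finite horizon

As in [7], we describe a trajectory by its values at finitely many dates and recover it by interpolation. In [7] the dates are indexed by paths of the induced graph, which requires the graph to be acyclic. We use the latency to bound their number instead.

**Definition 2.** A *schedule* with $N$ steps consists of

- dates $0=t_0\le\dots\le t_N$;
- numbers $F^p_{i,k}$, $0\le p\le N$, non-decreasing in $p$, with $F^0_{i,k}=0$ and $q^p_{i,k}=F^p_{i,k-1}-F^p_{i,k}\ge0$;
- for each server $j$, a set $E_j\ni0$ of indices, called its *marks*, such that $q^p_c=0$ for $p\in E_j$ and $c\in C_j$.

A pair $p<p'$ is a *busy range* of $j$ if no mark of $j$ lies strictly between $p$ and $p'$, and $\{p,\dots,p'\}\not\subseteq E_j$. We require

$$F^{p'}_{i,0}-F^p_{i,0}\le\alpha_i(t_{p'}-t_p)\quad\text{for all }p<p',\tag{4}$$

$$\sum_{c\in C_j}(F^{p'}_c-F^p_c)\ge\beta_j(t_{p'}-t_p)\quad\text{for every busy range of }j.\tag{5}$$

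For a backlog, the *value* of a schedule is $\sum_{c\in I}q^N_c$. For a delay, it is the largest $t_N-t_p$ with $F^N_{i,h_i}<F^p_{i,0}$, or 0 if there is no such $p$. For $\ell$, it is the largest $t_N-t_p$ such that some server has no mark greater than $p$.

**Theorem 1.** *Assume (A₁) and (A₂), and let $H\ge T$. For every topology and every performance, $P(H)$ is the supremum of the values of the schedules with $t_N\le H$. Schedules with $N\le2n\lceil H/T\rceil+2$ suffice. Moreover, $P(H)$ is approached by trajectories that are continuous and piecewise linear up to the observation date.*

*Proof. From schedules to trajectories.* Fix a schedule and let $\eta=\min_i\alpha_i(T)/N>0$. Define a second schedule, with the same marks, by $t_p=pT/N$, $F^p_{i,0}=p\eta$, and $q^p_c=\eta/h$ for $c\in C_j$ and $p\notin E_j$. For $p\ge1$ we have $F^p_{i,k}\in[(p-1)\eta,p\eta]$, so these numbers are non-decreasing. Concavity gives (4), and (A₂) gives (5).

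For fixed marks the constraints are convex. The combination of the two schedules with weights $1-\varepsilon$ and $\varepsilon$ is thus a schedule with $t_N\le H$. Its dates increase strictly, and each server is empty exactly at its marks. As $\varepsilon\to0$, its value is at least the original value minus $o(1)$.

Interpolate this schedule linearly. The dates cut $\{(s,t):0\le s\le t\le t_N\}$ into rectangles and triangles whose vertices are pairs of dates. On each cell, the slack in (1) and the slack in (2) are concave, so it is enough to check the vertices. For (1), this is (4). If $(s,t]$ is backlogged for $j$, the smallest $[t_p,t_{p'}]$ containing it corresponds to a busy range, and so does every pair of distinct indices in $\{p,\dots,p'\}$. Hence (5) gives (2). The trajectory is admissible and attains the value of the schedule.

*From trajectories to schedules.* Take an admissible trajectory observed at $t\le H$, with the date $s$ of Section 2.2 if there is one. Cut $[0,t]$ into at most $\lceil H/T\rceil$ closed slots of length at most $T$.

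For each server $j$ and each slot in which it is empty at some date, let $e$ and $e'$ be the infimum and the supremum of these dates. The server is empty at $e'$, which we take as a mark of $j$. We also mark $e$ if the server is empty there. Otherwise $e<e'$, the right limits of its queues vanish at $e$, and we mark $e^+$. This is a point with date $e$, placed after $e$, at which we record right limits.

Sample the trajectory at all marks and at $0$, $s$ and $t$. There are at most $2n\lceil H/T\rceil+2$ steps, and (4) follows from (1) and the continuity of $\alpha_i$.

Let $p<p'$ be a busy range of $j$. If $j$ is never empty in $(t_p,t_{p'})$, then (5) follows from (2) and the continuity of $\beta_j$. Otherwise $j$ is empty at some $u\in(t_p,t_{p'})$, and a slot containing $u$ has marks with dates $e\le u\le e'$. Neither mark is strictly inside the range, so $e\le t_p$ and $e'\ge t_{p'}$. Then $t_{p'}-t_p\le T$ and (5) is trivial.

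Finally, if $(s,t]$ is backlogged for $j$, no mark of $j$ comes after $s$. For all three performances, the value of the schedule is therefore at least the observed one. ∎

Call the network *polyhedral* if its curves are piecewise linear, with finitely many pieces and rational coefficients. We then take $T$ rational. Once the marks and the index $p$ of the objective are fixed, Theorem 1 gives a linear program. For the delay, one first tests whether the strict inequality is feasible, and then relaxes it. Thus $P(H)$ is a computable rational number for each rational $H\ge T$. All variables are bounded, so the marks can also be encoded by $nN$ binary variables.

## 4 Stability and performance bounds in cyclic networks

A worst case may take an arbitrarily long time to build up. We show that almost all of it can be obtained in a bounded time.

### 4.1 Restarting a trajectory

We replay the last $H$ units of time of a trajectory, starting from the empty network, at a scale that grows from 0 towards 1. Data are then served at a slightly larger scale than the one at which they were emitted, and the latency absorbs the difference.

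This rests on the following consequence of (A₂). If $0\le\omega\le\omega'\le1$ and $(\omega'-\omega)u\le(1-\omega)T$, then

$$\beta_j(\omega'u)\le\beta_j\big(\omega u+(1-\omega)T\big)\le\omega\,\beta_j(u).\tag{6}$$

For $L\ge T$ and $H>hL$, set

$$\theta(H,L)=1-\exp\Big(-\frac{T(H-hL)}{hL^2}\Big).$$

**Lemma 1.** *Let $F$ be an admissible trajectory that is continuous on $[0,t^*]$ and has no backlogged period longer than $L$ in that interval. If a performance $P$ takes the value $v$ at $t^*$, then $P(H)\ge\theta(H,L)\,v$.*

*Proof.* We may assume $t^*>H$. Set

$$\kappa=\frac T{hL^2},\qquad w(u)=\big(1-e^{-\kappa(u-t^*+H)}\big)_+,\qquad\phi(t)=\int_0^tw(u)\,du.$$

The map $\phi$ is an increasing homeomorphism from $[t^*-H,t^*]$ onto $[0,\phi(t^*)]\subseteq[0,H]$.

Weight each bit by the value of $w$ at its emission date. Formally, define $G_i$ on $[0,F_{i,0}(t^*)]$ by $G_i(F_{i,0}(t))=\int_0^tw\,dF_{i,0}$. Since $F_{i,0}$ is continuous, $G_i$ is well defined, continuous and non-decreasing. Since $w$ is non-decreasing,

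$$G_i(x')-G_i(x)\ge w(u)(x'-x)\quad\text{whenever }F_{i,0}(u)\le x\le x'.\tag{7}$$

Define a new trajectory by $\tilde F_{i,k}(\phi(t))=G_i(F_{i,k}(t))$ for $t\in[t^*-H,t^*]$. It vanishes at 0 and its queues are non-negative. A server that is empty for $F$ at $t$ is empty for $\tilde F$ at $\phi(t)$.

*Arrival curves.* For $y\in[0,1]$, the set $J_y=\{u\in[s,t]:w(u)>y\}$ is an interval. By (1) and Jensen's inequality,

$$\int_s^tw\,dF_{i,0}=\int_0^1\!\!\int_{J_y}dF_{i,0}\,dy\le\int_0^1\alpha_i(|J_y|)\,dy\le\alpha_i\big(\phi(t)-\phi(s)\big).\tag{8}$$

*Service curves.* Let $(\phi(s),\phi(t)]$ be backlogged for $j$ in $\tilde F$. Then $(s,t]$ is backlogged in $F$, so $t-s\le L$. Put $\omega=w(t-hL)$. By (3), (7) and (2), the new service is at least $\omega\beta_j(t-s)$. From $1-w(t)\ge(1-\omega)e^{-\kappa hL}$ we get

$$(w(t)-\omega)(t-s)\le(1-\omega)\kappa hL^2=(1-\omega)T.$$

By (6), $\omega\beta_j(t-s)\ge\beta_j(w(t)(t-s))\ge\beta_j(\phi(t)-\phi(s))$. So $\tilde F$ is admissible.

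*Performances.* We have $w(t^*-hL)=\theta(H,L)=:\theta>0$. By (3) and (7), $\tilde q_c(\phi(u))\ge\theta q_c(u)$ for $c\in C_j$ and $\mathrm{start}_j(t^*)\le u\le t^*$. This settles the backlog, and shows that a backlogged period $(s,t^*]$ remains backlogged. If $F_{i,h_i}(t^*)<F_{i,0}(s)$, then $s>t^*-hL$ by (3), and (7) preserves the strict inequality. In the last two cases, $\phi(t^*)-\phi(s)\ge\theta(t^*-s)$. ∎

### 4.2 Exact stability condition and worst case

**Theorem 2.** *Consider a network of any topology satisfying (A₁) and (A₂). Let $L\ge T$ and $H>hL$.*

1. *If $\ell(H)<\theta(H,L)\,L$, then the network is stable and $\ell^*\le L$.*
2. *If $\ell^*\le L$, then for the backlog of any set of hops, for the delay of any flow, and for $\ell$,*
$$P(H)\le P^*\le\frac{P(H)}{\theta(H,L)}.$$

*Proof.* 1. Suppose that $\ell^*>L$. By Theorem 1, some trajectory is continuous and piecewise linear on an interval $[0,t]$ that contains a backlogged period longer than $L$. Among the maximal backlogged periods of $[0,t]$ longer than $L$, over all servers, take one with the earliest left endpoint $a$. Set $t^*=a+L$. Then $(a,t^*]$ is backlogged, and no backlogged period of $[0,t^*]$ is longer than $L$. Lemma 1 gives $\ell(H)\ge\theta(H,L)L$.

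2. By Theorem 1, $P^*$ is approached by trajectories that are continuous up to the observation date. Lemma 1 applies to each of them. ∎

**Corollary 1.** *Under (A₁) and (A₂), a network is stable if and only if*

$$\ell(H)\le\tfrac12\sqrt{TH/h}\quad\text{for some }H\ge16hT.$$

*In that case, $\ell^*\le\sqrt{TH/h}$.*

*Proof.* If $\ell^*<\infty$, the inequality holds for large $H$. Conversely, take $L=\sqrt{TH/h}\ge4T$. Then $H\ge4hL$ and $\theta(H,L)=1-e^{T/L-1}\ge1-e^{-3/4}>1/2$, so Theorem 2 applies. ∎

**Corollary 2.** *For a stable polyhedral network satisfying (A₁) and (A₂), and a rational $\varepsilon\in(0,1)$, one can compute $V$ such that $V\le P^*\le V/(1-\varepsilon)$. No bound on $\ell^*$ has to be supplied. The schedules used have $O\big(nh(\ell^*/T)^2\log(2/\varepsilon)\big)$ steps.*

*Proof.* Run the test of Corollary 1 with $H=hL^2/T$ for $L=4T,8T,\dots$ It succeeds whenever $L\ge2\ell^*$. Since $\ell^*\ge T$, the first success gives $\ell^*\le L\le4\ell^*$. Take $V=P(H)$ with $H=hL+(hL^2/T)\lceil\log_2(1/\varepsilon)\rceil$. ∎

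### 4.3 The critical load

Corollary 1 gives every stable network a finite certificate. To locate the boundary of the stability region, we also need certificates of instability. The same two-sided approach is classical for the joint spectral radius [3].

Consider the linear model with positive $b_i$, $r_i$, $R_j$ and $T_j$. Let $\mathcal N_\sigma$ be the network with arrival rates $\sigma r_i$, where $\sigma>0$. Its set of admissible trajectories grows with $\sigma$. Hence there is $\sigma^*\in[0,1/U]$ such that $\mathcal N_\sigma$ is stable for $\sigma<\sigma^*$ and unstable for $\sigma>\sigma^*$. The *critical load* is $\sigma^*U$.

A *state* is a vector $x\in\mathbb R_+^C$. A *move* is a non-negative vector $z=(\tau,(y_{i,k})_{0\le k\le h_i})$, made of a duration and of increments of the cumulative functions. It changes the state by $(\partial z)_{i,k}=y_{i,k-1}-y_{i,k}$. For $S\subseteq C$, let $\mathcal K_S$ be the closed convex cone of moves such that

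$$y_{i,0}\le\sigma r_i\tau\ \text{ for all }i,\qquad\sum_{c\in C_j}y_c\ge R_j\tau\ \text{ whenever }C_j\cap S\ne\emptyset.$$

A *link* from a state $x$ to a state $x'$ is a move $z\in\mathcal K_{\operatorname{supp}x\,\cup\,\operatorname{supp}x'}$ with $x'=x+\partial z$. We write $x\Rightarrow x'$ if finitely many links lead from $x$ to $x'$. With $\mathbf 1$ the all-ones state, a *doubling chain* is a chain $\mathbf 1\Rightarrow2\cdot\mathbf 1$.

**Theorem 3.** *Consider the linear model with positive parameters.*

1. *If $\mathcal N_\sigma$ has a doubling chain, it is unstable.*
2. *If the induced graph is strongly connected, $\mathcal N_\sigma$ is locally stable and $\sigma>\sigma^*$, then $\mathcal N_\sigma$ has a doubling chain.*
3. *For every topology and rational parameters, there is a procedure that decides whether $\mathcal N_\sigma$ is stable. It never errs, and it terminates for every rational $\sigma\ne\sigma^*$. Moreover, $\sigma^*$ can be computed to any prescribed precision.*

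*Proof.* 1. Start a schedule with a step of duration 0 that leads to $\eta\mathbf 1$, where $\eta=\min_ib_i/h$. Append copies of the chain scaled by $\eta,2\eta,4\eta,\dots$, and mark each server exactly where it is empty. Condition (4) is clear. In each step of a busy range, the server is non-empty at one end, so (5) holds. By Theorem 1, the total backlog is unbounded. In a stable network, (3) would bound the backlog of flow $i$ by $\alpha_i(h\ell^*)$.

2. The proof is in Appendix A.

3. Each path meets a strongly connected component in consecutive servers, so each component defines a network. We claim that $\mathcal N_\sigma$ is stable if and only if all these networks are.

For necessity, let all servers outside a component forward their data instantly. For sufficiency, note that rescaling time and data multiplies all bursts and latencies by the same factor. A stable component therefore stays stable when its bursts are increased. Now treat the components in topological order. By (3), a flow that has crossed only stable servers satisfies a token-bucket constraint with its original rate. The claim follows.

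The procedure first checks local stability. It then runs in parallel the test of Corollary 1, for increasing $H$, and a search for a doubling chain in each component. For a given number of links, this search is a finite family of linear feasibility problems: one chooses, for each link, a set $S$ containing both supports. The test succeeds if $\sigma<\sigma^*$. If $\sigma>\sigma^*$, then $\sigma$ exceeds the critical value of some component, and the search succeeds by item 2.

To compute $\sigma^*$, start from $[0,1/U]$ and run the procedure in parallel at the two points that trisect the current interval. At least one run terminates, and its answer removes at least a third of the interval. ∎

## 5 The unidirectional ring

Let $n\ge2$, and suppose that all arcs are of the form $(j,j+1)$ or $(n,1)$. Let $B^*$ be the worst-case backlog at server $n$ of a set of flows $I\subseteq\mathrm{Fl}(n)$. As in tandems [5, 7, 8], it is enough to have one server backlogged at a time, which fixes the marks. The backlog now travels several times around the ring, and the arrival curves couple the laps.

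Number *phases* $k=1,2,\dots$ backwards in time. Phase $k$ takes place at server $s_k\equiv1-k\pmod n$, so $s_1=n$. If $s_k=\pi_i(p)$, set $V_{i,k}=\{k,\dots,k+p-1\}$. Set $V_{i,0}=V_{i,1}$ for $i\in I$. All other $V_{i,k}$ are empty. The maximal sets among the $V_{i,k}$ are the *passages* of flow $i$. They are disjoint because $h_i\le n$.

A *wave* consists of durations $d_l\ge0$, $l\ge1$, and amounts $x_{i,l,k}\ge0$, $l\in V_{i,k}$, such that

$$\sum_{l=u}^v\sum_kx_{i,l,k}\le\alpha_i(d_u+\dots+d_v)\quad(1\le u\le v),\tag{9}$$

$$\sum_{i,l}x_{i,l,k}\ge\beta_{s_k}(d_k)\quad(k\ge1).\tag{10}$$

The amount $x_{i,l,k}$ is emitted in phase $l$. Its *label* $k$ is the phase in which it is served, and label 0 means that it stays until the end. The value of the wave is $\sum_{i,l}x_{i,l,0}$. Let $W_K$ be the supremum of the values of the waves with $d_l=x_{i,l,k}=0$ for $l>K$. This is a convex program with $O(mhK)$ variables, and a linear program if the ring is polyhedral.

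**Theorem 4.** *In a ring satisfying (A₁), (A₂) and $\ell^*\le L$, for every $K>h$,*

$$W_K\le B^*\le\frac{W_K}{1-e^{-T(K-h)/(hL)}}.$$

*In the linear model with $U<1$, one can take $L=2Z/\big((1-U)^2\min_jR_j\big)$, where $Z=\sum_ib_i+\sum_jR_jT_j$.*

*Proof. From waves to schedules.* For $k=K,\dots,1$, perform two steps. The first has duration 0 and moves all data present to $s_k$; their labels ensure that $s_k$ is on their path. The second has duration $d_k$. In it, the data emitted in phase $k$ go directly to $s_k$, and the data with label $k$ leave $s_k$ and go directly out of the network.

Leave $s_k$ unmarked at both ends of the second step, and mark everything else. A busy range of positive duration then consists of one phase of its server and of steps of duration 0. So (9) and (10) give (4) and (5), and Theorem 1 yields $W_K\le B^*$.

*From trajectories to waves.* Given a trajectory and a date $t_0$, set $t_k=\mathrm{start}_{s_k}(t_{k-1})$ and $d_k=t_{k-1}-t_k$. Define the intervals

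$$X_{i,l}=[F_{i,0}(t_l),F_{i,0}(t_{l-1})),\qquad Y_{i,k}=[F_{i,p}(t_k),F_{i,p}(t_{k-1}))\ \text{ if }s_k=\pi_i(p).$$

For $i\in I$ and $n=\pi_i(p)$, let $Y_{i,0}=[F_{i,p}(t_0),F_{i,0}(t_0))$.

Server $s_k$ is empty at $t_k$. Hence the intervals $Y_{i,k}$ of a passage follow one another, starting at $F_{i,0}(t_o)$, where $o$ is the largest index of the passage. With $F_{i,p}\le F_{i,0}$, this gives $Y_{i,k}\subseteq\bigcup_{l\in V_{i,k}}X_{i,l}$. It also shows that the $Y_{i,k}$ of a flow are pairwise disjoint. So $x_{i,l,k}=|X_{i,l}\cap Y_{i,k}|$ defines a wave, whose value is at least the backlog at $t_0$.

*Truncation.* Take any wave with all $d_l\le L$, such as the one just built. Multiply $d_l$ and $x_{i,l,k}$ by $w_l=(1-e^{-T(K-l)/(hL)})_+$. The weights are monotone, so the argument of (8) preserves (9). The left side of (10) is multiplied by at least $\omega=w_{k+h-1}$, and $(w_k-\omega)d_k\le(1-\omega)T$. So (6) preserves (10). The value is multiplied by at least $w_h$, which proves the upper bound.

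*The value of $L$.* Finiteness of $\ell^*$ is Theorem 6 of [5]; we make it explicit. In the wave of a trajectory, let $D_g=\sum_{k\le gn}R_{s_k}d_k$. Each flow has at most $g+1$ passages that meet the first $gn$ phases, and they lie in the first $(g+1)n$ phases. Summing (10) and applying (9) to each passage gives $D_g\le(g+1)Z+UD_{g+1}$. Since $D_g\le t_0\max_jR_j$, iteration gives $R_nd_1\le D_1\le2Z/(1-U)^2$. Any server can be numbered $n$. ∎

## 6 Comparison and examples

### 6.1 Uniform rings

In a *uniform ring*, every server has the curve $R(t-T)_+$ with $T>0$, and one flow of length $h$ with curve $b+rt$ starts at each server. Thus $U=hr/R$. We take $I=\mathrm{Fl}(n)$.

**Proposition 1.** *(a) If $h=n$ and $U<1$, then*

$$B^*=nb+nrT\Big(1+\frac{n-1}{2(1-U)}\Big).$$

*(b) If $n=3$, $h=2$, $b=5$, $r=T=1$ and $R=4$, then $B^*=(35-\sqrt5)/2$.*

*Proof. Upper bounds.* Index the passages by $k\ge2-h$, so that passage $k$ consists of the phases $l\ge1$ in $[k,k+h-1]$. Passages $k$ and $k+n$ belong to the same flow. In a finite wave of value $W$, let $a_k$ be the amount emitted in passage $k$.

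Let $(\lambda_k)_{k\ge2-h}$ be non-increasing and summable, with $\lambda_k=1$ for $k\le1$ and

$$R\lambda_l=r\sum_{k=l-h+1}^{l-h+n}\lambda_k\quad(l\ge2).\tag{11}$$

Weight (10) by $U$ in phase 1 and by $\lambda_l$ in phase $l\ge2$. This gives

$$W+UR(d_1-T)+\sum_{l\ge2}\lambda_lR(d_l-T)\le\sum_k\lambda_ka_k=\sum_k(\lambda_k-\lambda_{k+n})(a_k+a_{k-n}+\cdots).$$

Bound each sum $a_k+a_{k-n}+\cdots$ by (9), on the smallest interval containing these passages. The resulting coefficient of $d_1$ is $hr=UR$. For $l\ge2$, that of $d_l$ is at most $R\lambda_l$, by (11). Theorem 4 then gives

$$B^*\le b\sum_{k=2-h}^{n+1-h}\lambda_k+RT\Big(U+\sum_{l\ge2}\lambda_l\Big).$$

In case (a), equation (11) reads $(R-r)\lambda_l=r(\lambda_{l-1}+\dots+\lambda_{l-n+1})$. As $(n-1)r<R-r$, its solution is non-increasing and decays geometrically. Summing (11) gives $\sum_{l\ge2}\lambda_l=U(n-1)/(2(1-U))$, hence the stated bound.

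In case (b), take $\lambda_k=\gamma^{k-1}$ for $k\ge1$, where $\gamma=(3-\sqrt5)/2$ satisfies $1+\gamma^2=3\gamma$. The bound is $16+\gamma$.

*Lower bounds.* By the truncation step of Theorem 4, it suffices to exhibit waves with bounded durations. Give label $k$ to the data of passage $k\ge2$, and label 0 to the rest. In both cases $d_1=T$, every flow emits $rd_l$ in each phase $l$ of its passages, and each flow of $I$ emits a surplus $b$ in phase 1.

In case (a), take $d_l=T/(1-U)$ for $l\ge2$. Then (9) holds, (10) holds with equality, and the value is the stated one.

In case (b), let $e_l=4+\gamma^{l-1}\le5$ for $l\ge1$, and take $d_l=e_l$ for $l\ge2$. Passage $k\ge2$ also emits a surplus $e_{k-1}$ in phase $k$. Then (10) holds because $e_{k-1}+e_k+e_{k+1}=4(e_k-1)$. For $k\ge3$, the surplus is offset by phase $k-1$, in which the flow is silent. In any interval of phases, only the most recent surplus of a flow can lack its offset, so (9) holds. The value is $12+d_2=16+\gamma$. ∎

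By (b), no finite linear or mixed-integer linear program with rational coefficients gives the worst-case backlog of this ring. In particular, the limit in Theorem 2 cannot be replaced by a finite horizon.

For comparison, take $n=h=2$ and $\xi=r/(R-r)$. The arc-grouping method of [5] bounds the backlog of the removed arc by the solution of $B_a=(1+\xi)b+\xi^2B_a+c$, where $c\ge0$ collects the latency terms. Its bound for server 2 is at least

$$2b+\xi B_a\ge2b+\frac{bU}{2(1-U)}.$$

With $b,r>0$ fixed and $T=1-U\to0$, this tends to infinity, while the exact value tends to $2b+r$.

### 6.2 A slowly diverging network

**Proposition 2.** *There is a locally stable network satisfying (A₁) and (A₂) that is unstable and has $\ell(H)\le8+2\sqrt{8H}$ for all $H$. Hence $\sqrt H$ in Corollary 1 cannot be replaced by any function that grows faster.*

*Proof.* The mechanism is an alternation of the kind found by Rybko and Stolyar [16]. Flows 1 to 4 have paths $\langle1,3,4\rangle$, $\langle2,3,4\rangle$, $\langle3,1,2\rangle$ and $\langle4,1,2\rangle$. Take $\alpha_i(t)=t$ and $\beta_j(t)=4(t-1)_+$, so that $U=3/4$.

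Suppose that the network contains only $d\ge0$ units of each of flows 3 and 4, at their first servers. Move them to server 1 in a step of duration 0. In a step of duration $d+2$, let all sources emit at rate 1. Servers 1 and 2 retain flows 1 and 2, and each serves all data of flows 3 and 4, that is, $4d+4=\beta_j(d+2)$ units. We reach the symmetric situation with $d+2$ in place of $d$. Repeating this gives schedules of unbounded value, so the network is unstable.

For the upper bound, let $M(t)=\max_i\sup_{u\le t}q_{i,1}(u)$. By symmetry, consider $j\in\{3,4\}$, and set $s=\mathrm{start}_j(t)$, $d=t-s$ and $q=q_{j,1}(t)\le d$.

At date $s$, flows 1 and 2 have at most $2M(s)+4$ units upstream of $j$. This is clear for $j=3$. For $j=4$, let $d'=s-\mathrm{start}_3(s)$. During that period these flows emit at most $2d'$, and server 3 serves at least $3d'-4$ of their data, which proves the claim.

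Now (2) gives $4(d-1)\le2M(s)+4+3d-q$, that is, $d+q\le2M(s)+8$. Hence $q\le M(t-q)+4$. We deduce $M(t)^2\le8t$ by induction on $\lfloor t/4\rfloor$. If $q\le4$, then $q^2\le4t$. Otherwise $(q-4)^2\le8(t-q)$, so $q^2\le8t$. Finally, $d\le8+2\sqrt{8t}$. ∎

## 7 Conclusion

For arbitrary multiplexing, concave arrival curves and convex strict service curves with positive latency, a finite horizon certifies every stable network and determines its worst case to any precision. In the linear model with positive rational parameters, the critical load is computable too.

Several questions remain. Lemma 1 needs a positive latency at every server. The procedure of Theorem 3 may fail to terminate at the critical load, and we have no bound on the length of a doubling chain. It would also be useful to know which other cyclic topologies allow the marks to be fixed in advance.

## A Proof of item 2 of Theorem 3

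We pass to a fluid limit, as in [11, 16]. In such a limit, a server may empty infinitely often in a bounded time, whereas a chain must be finite. Gamarnik and Hasenbein [13] meet the same obstacle and overcome it for two stations. We overcome it for any number of servers by using instantaneous service.

Throughout, the induced graph is strongly connected. The relation $\Rightarrow$ is invariant under positive scaling. Moreover, $x\Rightarrow x'$ whenever $0\le x'\le x$, since a link of duration 0 can *flush* the excess out of the network. We write $\mathbf 1_S$ for the indicator of $S\subseteq C$.

### A.1 Refilling all queues

**Lemma 2.** *There is $\Gamma\ge1$ with the following property. If $S\ne\emptyset$, $\delta\ge0$, $x$ vanishes outside $S$ and $x\ge\Gamma\delta\mathbf 1_S$, then $x\Rightarrow x-\Gamma\delta\mathbf 1_S+\delta\mathbf 1$.*

*Proof.* From a state whose set of non-empty servers is $J\ne\emptyset$, perform two links.

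The first has a small duration $\tau>0$. Each server $j\in J$ takes $R_j\tau$ from one of its non-empty hops and sends it out of the network. Each source $i$ deposits $\sigma r_i\tau/h$ in each of its hops located in $J$. For $\tau$ small enough, the new support is $\bigcup_{j\in J}C_j$. The second link has duration 0 and forwards half the content of each hop. All successors of servers of $J$ are now non-empty.

Supports never shrink under these links. By strong connectivity, repeating them leads from $\mathbf 1_S$ to a positive state. A flush then leads to $\Gamma^{-1}\mathbf 1$, for a constant $\Gamma\ge1$ that can be chosen common to all $S$.

For $\delta>0$, scale this chain by $\Gamma\delta$ and add $x-\Gamma\delta\mathbf 1_S$ to all its states. Their supports already contain $S$, so the links remain valid. The case $\delta=0$ is trivial. ∎

### A.2 From fluid paths to finite chains

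A *fluid path* is a pair of Lipschitz functions $(x,z)$ on a compact interval such that $x\ge0$ and, almost everywhere,

$$\dot x=\partial\dot z,\qquad\dot z\in\mathcal K_{\operatorname{supp}x}.$$

Physical time is the coordinate $\tau$ of $z$, and need not be the parameter of the path.

Let $\mathcal R$ be the closure of $\{x:\mathbf 1\Rightarrow x\}$. If $x\in\mathcal R$, flushing from a nearby state gives $\mathbf 1\Rightarrow(1-\varepsilon)x$ for every $\varepsilon\in(0,1)$. By scaling, $x\in\mathcal R$ and $x\Rightarrow x'$ therefore imply $x'\in\mathcal R$.

**Lemma 3.** *A fluid path that starts in $\mathcal R$ and never visits 0 ends in $\mathcal R$.*

*Proof.* For $S\ne\emptyset$, let $\mathcal H(S)$ be the statement of the lemma for paths whose supports all contain $S$.

Suppose that $\mathcal H(S')$ holds for all $S'\supsetneq S$. Then the conclusion holds for every path whose supports all contain $S$ *strictly*. Indeed, by compactness, such a path splits into finitely many pieces, on each of which some fixed $S'\supsetneq S$ stays in the support. For $S=\emptyset$, this observation gives the lemma. It remains to prove $\mathcal H(S)$ for $S\ne\emptyset$, by downward induction on $|S|$.

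Let $x$ be a path on $[a,a']$ whose supports contain $S$, with $x(a)\in\mathcal R$. Let $\Lambda>0$ be a Lipschitz constant of its coordinates, and $\chi>0$ the minimum of its coordinates in $S$. The set $O=\{u:\operatorname{supp}x(u)\ne S\}$ is open in $[a,a']$. Fix $\varepsilon>0$ with $(\Gamma+1)\Lambda\varepsilon<\chi$.

Finitely many disjoint compact subintervals of $O$ cover it up to measure $\varepsilon$. So $[a,a']$ can be cut into finitely many closed intervals such that those not contained in $O$ meet $O$ in total measure at most $\varepsilon$. Going through these intervals from left to right, we maintain

$$x(u)-\eta\mathbf 1_S\in\mathcal R$$

at their endpoints, starting with $\eta=0$. An interval $[u,v]$ not contained in $O$ will increase $\eta$ by $\Gamma\delta$, where $\delta=\Lambda|O\cap[u,v]|$. The others will leave it unchanged. Thus $\eta\le\Gamma\Lambda\varepsilon<\chi$ throughout.

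*Case $[u,v]\subseteq O$.* The path $x-\eta\mathbf 1_S$ has the same supports as $x$, and they contain $S$ strictly. The observation above applies.

*Case $[u,v]\not\subseteq O$.* A coordinate outside $S$ vanishes off $O$, so its derivative vanishes almost everywhere off $O$. It also vanishes somewhere in $[u,v]$, so it is at most $\delta$ at $v$. Let

$$\zeta=\int_{[u,v]\setminus O}\dot z.$$

Then $\zeta\in\mathcal K_S$, the vector $\partial\zeta$ vanishes outside $S$, and $\|x(v)-x(u)-\partial\zeta\|_\infty\le\delta$.

From $x(u)-\eta\mathbf 1_S$, flush the coordinates outside $S$ and apply $\zeta$. The result vanishes outside $S$, and each coordinate $c\in S$ is at least $x_c(v)-\eta-\delta\ge\Gamma\delta$. So $\zeta$ is a link and Lemma 2 applies. It leads to a state that is at least $x_c(v)-\eta-\Gamma\delta$ on $S$ and equal to $\delta$ elsewhere. A flush gives $x(v)-(\eta+\Gamma\delta)\mathbf 1_S$.

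Letting $\varepsilon\to0$, we obtain $x(a')\in\mathcal R$. ∎

### A.3 Construction of the chain

Choose $\sigma_0\in(\sigma^*,\sigma)$. The network $\mathcal N_{\sigma_0}$ is locally stable and unstable. Its total backlog is unbounded. Indeed, if it were at most $M$, a backlogged period of length $d$ of server $j$ would satisfy

$$R_j(d-T_j)\le M+\sum_{i\in\mathrm{Fl}(j)}(b_i+\sigma_0r_id),$$

which bounds $d$.

*A long fluid path.* Fix $H>0$. By Theorem 1, for each integer $\nu\ge1$ there is a trajectory of $\mathcal N_{\sigma_0}$ that is continuous up to the first date $t_\nu$ at which its total backlog equals $\nu$. Restrict it to $[t_\nu-\nu H,t_\nu]$, where negative dates are allowed, and divide time and data by $\nu$.

The elapsed time and the increments of the $F_{i,k}$ form a continuous non-decreasing curve $z^\nu$. Each increment is at most $1+b_i+\sigma_0r_iH$, so these curves have bounded length. Parametrize them on $[0,1]$ at constant speed. By the Arzelà–Ascoli theorem, a subsequence of the scaled queues and of the curves converges uniformly to a Lipschitz pair $(x,z)$ with

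$$\dot x=\partial\dot z,\qquad\|x(u)\|_1\le\|x(1)\|_1=1,\qquad\tau(0)=0,\qquad\tau(1)=H.$$

Bursts and latencies vanish in the limit. If a server is non-empty for $x$ on a compact interval, it is non-empty there for all large $\nu$ in the subsequence. Thus (1) and (2) pass to the limit, and $(x,z)$ is a fluid path for $\sigma_0$.

*A growing fluid path.* Let $f(x)$ be the move with $\tau=0$ and $y_{i,k}=\sum_{l>k}x_{i,l}$, so that $\partial f(x)=x$. Set $\kappa=(\sigma-\sigma_0)\min_ir_i$ and $g=e^{\kappa\tau}$. Define

$$\tilde x=gx,\qquad\dot{\tilde z}=g\dot z+\dot g\,f(x).$$

Then $\dot{\tilde x}=\partial\dot{\tilde z}$, and supports are unchanged. The added term takes no time, so the service constraints still hold. The emission rate of flow $i$ is at most $(\sigma_0r_i+\kappa)g\dot\tau\le\sigma r_ig\dot\tau$. Hence $(\tilde x,\tilde z)$ is a fluid path for $\sigma$, from $\ell^1$-norm at most 1 to $\ell^1$-norm $e^{\kappa H}$.

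*The chain.* Restrict this path to start at the last parameter where its norm is 1. It starts below $\mathbf 1$, hence in $\mathcal R$, and it never visits 0. By Lemma 3, $\mathcal R$ contains a state of norm $e^{\kappa H}$.

Since $H$ is arbitrary, $\mathbf 1\Rightarrow x$ for some state with a coordinate $x_c\ge2\Gamma$. Flush to $2\Gamma\mathbf 1_{\{c\}}$, and apply Lemma 2 with $S=\{c\}$ and $\delta=2$. This gives $\mathbf 1\Rightarrow2\cdot\mathbf 1$. ∎
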